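\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\numberwithin{equation}{section}
\def\RR{{\mathbb{R}}}

\title[The Twin and No Show Paradoxes from one fixed point]
{The Twin Paradox and the No Show Paradox\\ from a single fixed point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\citet{Cheze} proved with singular homology that continuous aggregation on the
sphere $S^n$, $n\geq 1$, suffers from the Twin Paradox, for three or more
players, and from the No Show Paradox. We obtain both theorems from one
application of Brouwer's fixed point theorem to an explicit map. The proof uses
no homology, homotopy or degree.
\end{abstract}

\maketitle

\section*{Introduction}

This note gives a short proof of two impossibility theorems of topological
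social choice. In the model of \citet{Chichilnisky80}, a preference is a point
of the sphere $S^n$, $n\geq1$, and an aggregation rule for $k$ players is a map
$f:(S^n)^k\to S^n$. It is natural to ask that the outcome move towards a
player's preference when somebody else adopts that preference (the Twin
Condition), or when the player votes instead of abstaining (the Participation
Condition). \citet{Cheze} showed that no continuous rule for $k\geq3$ players
meets the first requirement, and that no family of continuous rules meets the
second.

We derive both theorems from one fact: \emph{every continuous rule for
$k\geq 2$ players has a profile at which all players, except at most one, report
the same point $u$, while the outcome is $-u$.} The point $u$ is a fixed point
of a map of the ball which can be written down directly from $f$.

Conditions akin to the Twin Condition were studied by \citet{Macintyre} on the
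circle and by \citet{DuddyPiggins} on the line. The No Show Paradox comes from
the discrete theory of voting, see \citet{FishburnBrams} and \citet{Moulin}. For
the two theorems considered here, the only earlier proof that we know is
Ch\`eze's. It restricts $f$ to profiles where players $i$ and $j$ agree and the
others are frozen, and deforms this restriction to the identity. It then
computes the degree of the restriction, through the homology of $(S^n)^k$, as a
sum $d_i+d_j$, and notes that the equations $d_i+d_j=1$ have no integer
solution. None of these steps is needed below. We keep from that paper only the
initial observation that a strict improvement cannot end at the antipode of a
player's preference.

The closest work in method is that of \citet{vMvdV} on \emph{mixers}, the
continuous operations with $m(x,x,y)=m(x,y,x)=m(y,x,x)=x$. They showed that a
continuum with a mixer has trivial homotopy groups; see also \citet{Taylor} and
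\citet{Samaga}. The device of composing the operation with several projections
of a ball onto its boundary is, as we recall it, already in the proof of van
Mill and van de Vel, and we do not claim it. Their theorem concerns exact
identities, which the Twin Condition does not assume. Our contribution is to
apply the device to an arbitrary continuous rule, using projections from points
outside the ball, so that a fixed point exhibits the paradox. Links between
Brouwer's theorem and paradoxes of social choice go back to
\citet{Chichilnisky79}.

Section~\ref{sec:twin} treats the Twin Paradox and Section~\ref{sec:noshow} the
No Show Paradox. The appendix states Brouwer's theorem, the only result that we
use without proof, and explains why a tool of this kind is unavoidable.

\section{The Twin Paradox}\label{sec:twin}

Throughout, $n\geq1$, $B$ is the closed unit ball of $\RR^{n+1}$, and $S^n$ is
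its boundary. The distance on $S^n$ is $d(a,b)=\arccos(a\cdot b)$. It is at most
$\pi$, with equality exactly when $a=-b$.

\begin{Def}
A rule $f:(S^n)^k\to S^n$ satisfies the \emph{Twin Condition} if the following
holds. Let $y$ be a profile with $y_i\neq y_j$, and let $x$ be obtained from $y$
by changing the $j$-th entry to $y_i$. Then
$$d\big(f(x),y_i\big)\leq d\big(f(y),y_i\big),$$
with strict inequality unless $f(y)=y_i$.
\end{Def}

A failure of this condition is called a Twin Paradox.

\begin{Thm}[Ch\`eze]\label{Thm:twin}
Let $n\geq1$ and $k\geq3$. No continuous rule $f:(S^n)^k\to S^n$ satisfies the
Twin Condition.
\end{Thm}

The bound on $k$ is sharp, since for two players the rule $f(x_1,x_2)=x_1$
satisfies the condition.

The proof rests on one lemma. To picture it, place $k$ lamps just outside the
ball, so close that they light disjoint caps of the sphere. Each lamp pushes the
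ball along its rays onto the dark side of the sphere. A point of the sphere is
then moved by at most one lamp.

\begin{Lem}\label{lem:key}
Let $n\geq 1$, $k\geq2$, and let $f:(S^n)^k\to S^n$ be continuous. There are a
point $u\in S^n$ and a profile $x$ such that $f(x)=-u$ and $x_i=u$ for all but
at most one $i$.
\end{Lem}

\begin{proof}
Choose points $q_1,\ldots,q_k$ outside $B$ whose midpoints $(q_i+q_j)/2$,
$i\neq j$, lie in $B$. For instance, $k$ distinct points of $S^n$ have their
midpoints in the interior of $B$, so it suffices to dilate them slightly.

For $v\in B$, let $r_i(v)\in S^n$ be the point where the ray from $q_i$ through
$v$ leaves $B$. Writing $w=v-q_i\neq0$ and solving $\|v+tw\|^2=1$ for $t$, we
find
\begin{equation}\label{eq:exit}
r_i(v)=v+\frac{\sqrt{(v\cdot w)^2+(1-\|v\|^2)\|w\|^2}-v\cdot w}{\|w\|^2}\,w .
\end{equation}
So $r_i$ is continuous. Moreover $r_i(v)=v$ if $v\in S^n$ and
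$v\cdot q_i\leq1$, because then $v\cdot w\geq0$.

By Brouwer's theorem, the map
$$B\longrightarrow S^n\subset B,\qquad
v\longmapsto -f\big(r_1(v),\ldots,r_k(v)\big)$$
has a fixed point $u$, which necessarily lies on $S^n$. The profile
$x=(r_1(u),\ldots,r_k(u))$ satisfies $f(x)=-u$. For $i\neq j$ we have
$u\cdot(q_i+q_j)/2\leq1$, so $u\cdot q_i>1$ holds for at most one $i$. For every
other $i$ we have $x_i=u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:twin}]
Take $u$ and $x$ from Lemma~\ref{lem:key}. Since $k\geq3$, there are $i\neq j$
with $x_i=x_j=u$. Let $y$ be obtained from $x$ by changing the $j$-th entry to
$-u$. The Twin Condition would give
$$\pi=d\big(f(x),u\big)\leq d\big(f(y),u\big).$$
Then $f(y)\neq u$, so the inequality would be strict. But no distance exceeds
$\pi$.
\end{proof}

\section{The No Show Paradox}\label{sec:noshow}

Abstention changes the size of the electorate, so we now consider one rule
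$f^{(k)}:(S^n)^k\to S^n$ for each number $k$ of players. We write $x_{-i}$ for
the profile $x$ with its $i$-th entry deleted.

\begin{Def}
The family $(f^{(k)})_k$ satisfies the \emph{Participation Condition} if, for
every $k\geq2$, every $x\in(S^n)^{k+1}$ and every $i$,
$$d\big(f^{(k+1)}(x),x_i\big)\leq d\big(f^{(k)}(x_{-i}),x_i\big),$$
with strict inequality unless $f^{(k)}(x_{-i})=x_i$.
\end{Def}

A failure of this condition is called a No Show Paradox.

\begin{Thm}[Ch\`eze]\label{Thm:noshow}
Let $n\geq1$. No family of continuous rules $f^{(k)}:(S^n)^k\to S^n$ satisfies
the Participation Condition.
\end{Thm}

\begin{proof}
Fix any $k\geq2$. Lemma~\ref{lem:key}, applied to $f^{(k+1)}$, gives a profile
$x$ and a player $i$ with $f^{(k+1)}(x)=-x_i$. The Participation Condition would
give $\pi\leq d\big(f^{(k)}(x_{-i}),x_i\big)$. Then $f^{(k)}(x_{-i})\neq x_i$,
so the inequality would be strict, which is again impossible.
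\end{proof}

\section*{Appendix: A fixed point toolkit}

We have used the following theorem of \citet{Brouwer}.

\medskip
\noindent\textbf{Brouwer's fixed point theorem.}
\emph{Every continuous map from the closed unit ball of $\RR^{n+1}$ to itself
has a fixed point.}
\medskip

It has well-known proofs without algebraic topology, by Sperner's lemma
\citep{KKM} or by calculus \citep{Milnor}.

We close with a remark which is not needed above: any proof of
Theorem~\ref{Thm:twin} also proves Brouwer's theorem, with a few more lines.
Indeed, suppose that a continuous map $g:B\to B$ has no fixed point. The
right-hand side of \eqref{eq:exit}, with $w=v-g(v)$, defines a continuous map
$\rho:B\to S^n$ which fixes every point of $S^n$. Extend it by
$\rho(v)=v/\|v\|$ outside $B$. Let $m$ be the coordinatewise median of three
vectors, the standard example of a mixer. The rule $\rho\circ m:(S^n)^3\to S^n$
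is continuous and returns $u$ whenever two players report $u$. It therefore
satisfies the Twin Condition, contrary to Theorem~\ref{Thm:twin}.

\end{document}
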